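# A Short Convergence Proof for Dual Privacy Protection in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms DSG-RMS and EDSG-RMS hide local gradients behind random matrix step-sizes and hide transmitted estimates behind a state-dependent protection vector. Their existing convergence analysis treats four cases separately and, for EDSG-RMS, diagonalizes a non-symmetric primal-dual recursion. We derive all four bounds from one scalar inequality. A descent estimate retains a negative gradient term that absorbs every state-dependent error, and the identity $(au-by)^2+ab(u+y)^2=au^2+by^2$, for $a+b=1$, replaces the diagonalization. The resulting bounds hold for a wider range of parameters and imply the original ones with their printed constants. For EDSG-RMS, this implication holds under the initialization used in the original proof. For other initializations we give a counterexample to the printed bounds and supply the missing transient term.

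## 1 Introduction

Agents that learn over a network must exchange intermediate results, and these can expose both their data and the common estimate. The paper *Dual Privacy Protection in Decentralized Learning*, hereafter DPP, proposes protected versions of decentralized stochastic gradient descent (DSG-RMS) and exact diffusion (EDSG-RMS). Its main results, Theorems 1 and 2, bound the error of the network average for convex and strongly convex risks. The leading noise term in these bounds decreases as $1/K$ with the number $K$ of agents.

We give a short common proof of these two theorems. The only outside result we use is a textbook inequality for smooth convex functions. The separate privacy statement of DPP is not considered. Our contributions are as follows:

- We reduce both algorithms, in both convexity regimes, to one Lyapunov inequality. Each algorithm then needs only a deterministic contraction check.
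- We recover the printed constants under weaker conditions. The step-size need not shrink with the condition number of the risks or with the smallest eigenvalue of the combination matrix.
- We account for the initial protection vectors of EDSG-RMS, which the original bounds omit.

## 2 Related Works

Masked transmissions and random matrix step-sizes were combined by Han et al. (2025). The proofs in DPP follow the usual route to a $1/K$ noise term, which estimates the network average and the disagreement separately; see Koloskova et al. (2020). For exact diffusion, Yuan et al. (2021) and Alghunaim & Yuan (2022) control the disagreement through a similarity transformation and bounds on its conditioning. Alghunaim (2023) and Guo et al. (2023) obtain $1/K$ terms for related methods with local updates.

Weighted primal-dual energies give shorter arguments in Li et al. (2019), Salim et al. (2020) and Mishchenko et al. (2022). Applied to the whole network error, this approach loses the factor $1/K$, as Guo et al. (2023) explain. We use an energy of this type for the disagreement alone, with a weight that makes the linear update a strict contraction.

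Our other ingredients also have precedents. Without protection, our recursion (B2) is a rescaling of the disagreement part of equation (13) of Yuan et al. (2021). Adding a scaled disagreement norm to the average error is standard; the closest recent instances concern gradient tracking (Alghunaim et al., 2026, Appendix F; Alghunaim, 2026). Treating a gradient at a nearby point as an inexact oracle follows Devolder et al. (2014). Absorbing state-dependent variance by co-coercivity is familiar from centralized analyses such as Gower et al. (2019). Our contribution is to combine these ideas so that the remaining estimates of DPP become unnecessary.

## 3 Background and Motivation

A network of $K\ge2$ agents seeks a minimizer $w^*$ of
$$J(w)=\frac1K\sum_{k=1}^K J_k(w),\qquad w\in\mathbb R^L. \tag{1}$$
For $u=\mathrm{col}\{u_1,\dots,u_K\}$, write
$$\bar u=\frac1K\sum_k u_k,\qquad \Pi u=u-\mathbb 1_K\otimes\bar u,\qquad \|u\|_K^2=\frac1K\sum_k\|u_k\|^2,$$
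and $\nabla\mathcal J(u)=\mathrm{col}\{\nabla J_k(u_k)\}$. For a combination matrix $A$, let $\mathcal A=A\otimes I_L$ and $\mathcal B=I-\mathcal A$.

### 3.1 DSG-RMS and EDSG-RMS Algorithms

Both algorithms begin iteration $n\ge1$ with the local update
$$\psi_k(n)=w_k(n-1)-\gamma M_k(n)\big(\nabla J_k(w_k(n-1))+s_k(n)\big), \tag{2}$$
where $\gamma>0$, $M_k(n)$ is a random matrix and $s_k(n)$ is gradient noise. Stack the vectors $\psi_k(n)$ and $w_k(n)$ into $\Psi_n$ and $\mathcal W_n$, and let $\bar w_n$ be the average of the $w_k(n)$. The protection vectors are
$$\mathcal C_n=\mathrm{col}\{c(w_k(n))\},\qquad c(w)=\|w\|\,\mathbb 1_L/\sqrt L,\qquad n\ge0.$$
In network form, the remaining steps of DPP-(5) and DPP-(6) are
$$\text{(DSG-RMS)}\qquad \mathcal W_n=\mathcal A\Psi_n-\tau\mathcal B\mathcal C_{n-1}, \tag{3}$$
$$\text{(EDSG-RMS)}\qquad \mathcal W_n=\mathcal A(\Psi_n+\mathcal W_{n-1}-\Psi_{n-1})-\tau\mathcal B\mathcal C_{n-2}. \tag{4}$$
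In (4), $\Psi_0=\mathcal W_0$ and $\mathcal C_{-1}$ is a random initial vector.

### 3.2 Discussion of the Existing Proof

Three choices lengthen the proof in DPP.

1. Local gradients are bounded through the disagreement together with either the objective gap or the distance to $w^*$. This leads to a summation argument for convex risks and a separate $2\times2$ matrix recursion for strongly convex risks. We leave the gradient term as it is and cancel it.
2. The dual variable of EDSG-RMS is centered at a moving gradient, whose increments produce the many terms of order $\gamma^4$ in DPP-(S49). We center it at the optimum.
3. The primal-dual matrix is diagonalized over $\mathbb C$, so the norms of the change of basis must be tracked. We check contraction directly in a real norm.

The printed constants also need a further argument. DPP-(S30) yields $2\theta_\mu^2\sigma_s^2$ where DPP-(14) states $\theta_\mu^2\sigma_s^2/2$. In addition, the diagonalized matrix is assigned the norm $\lambda$ defined below, whereas its norm is $\sqrt\lambda$. Our proof uses neither step.

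## 4 Proposed Analysis

### 4.1 Assumptions

We use the assumptions of DPP and spell out the independence on which its calculations rely. The initial vectors have finite second moments, and $\mathcal F_n$ denotes the history through iteration $n$, including the initialization.

**Assumption 1** (*Network topology*) The matrix $A$ is symmetric and doubly stochastic. Its eigenvalues $1,\lambda_2,\dots,\lambda_K$ satisfy $\lambda:=\max_{i\ge2}|\lambda_i|<1$. For EDSG-RMS, all $\lambda_i\ge0$. (DPP requires $\lambda_i>0$.)

**Assumption 2** (*Gradient noise*) Given $\mathcal F_{n-1}$, the vectors $s_k(n)$ are independent across agents, have mean zero, and have second moments at most $\sigma_s^2$.

**Assumption 3** (*Random matrix step-sizes*) The entries of $M_1(n),\dots,M_K(n)$ are mutually independent, and are jointly independent of the history and the current gradient noises. Diagonal entries of $M_k(n)$ have mean $\mu>0$ and variance $\sigma_{\mu,k}^2$. The other entries have mean zero and variance at most $\sigma_z^2$. Put
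$$\sigma_\mu^2=\max_k\sigma_{\mu,k}^2+(L-1)\sigma_z^2,\qquad \theta_\mu^2=\mu^2+\sigma_\mu^2.$$

**Assumption 4** (*Smoothness*) Each $\nabla J_k$ is $\delta$-Lipschitz.

**Assumption 5** (*Convexity*) Each $J_k$ is $\nu$-strongly convex for some $\nu\ge0$, necessarily with $\nu\le\delta$, and $J$ has a minimizer $w^*$.

### 4.2 Convergence Results

Define the constants
$$\eta=\gamma\mu,\quad \rho=1-\lambda,\quad g^*=\nabla\mathcal J(\mathbb 1_K\otimes w^*),\quad \zeta=\|g^*\|_K,\quad \sigma^2=2\sigma_\mu^2\zeta^2+\theta_\mu^2\sigma_s^2,$$
and the errors
$$e_n=\mathbb E\|\bar w_n-w^*\|^2,\qquad d_n=\mathbb E\|\Pi\mathcal W_n\|_K^2,\qquad \Delta_n=\mathbb EJ(\bar w_n)-J(w^*).$$

**Theorem 1 (Convergence of DSG-RMS)** Let Assumptions 1–5 hold, and suppose
$$\gamma\le\min\Big\{\frac{\mu}{2\delta\theta_\mu^2},\frac{\rho}{14\delta\theta_\mu}\Big\},\qquad |\tau|\,\|\mathcal B\|\le\frac\rho2. \tag{5}$$
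Set
$$V_0=e_0+\frac{4\eta\delta}{\rho}d_0,\qquad \Omega=\frac{\gamma\sigma^2}{\mu K}+\frac{4\gamma^2\delta\lambda^2}{\rho}\Big(\sigma^2+\frac{4\mu^2\zeta^2}{\rho}\Big).$$

- For $\nu\ge0$ and every $N\ge1$,
$$\frac1N\sum_{n=1}^N\Delta_{n-1}\le\frac{V_0}{2\eta N}+\frac\Omega2. \tag{6}$$
- For $\nu>0$ and every $n\ge0$,
$$e_n\le(1-\eta\nu)^nV_0+\frac\Omega\nu. \tag{7}$$

*Proof:* See Appendix A.

**Theorem 2 (Convergence of EDSG-RMS)** Let Assumptions 1–5 hold, and suppose
$$\gamma\le\min\Big\{\frac{\mu}{2\delta\theta_\mu^2},\frac{\rho}{28\delta\theta_\mu}\Big\},\qquad |\tau|\,\|\mathcal B\|^{1/2}\le\frac{1-\lambda^2}{8}. \tag{8}$$
Let $\chi=(\mathbb E\|\Pi\mathcal C_{-1}\|_K^2)^{1/2}$. Then (6) and (7) hold with
$$V_0=e_0+\frac{8\eta\delta}{\rho}\Big[d_0+\Big(\frac{\eta\zeta}{\sqrt\rho}+\frac{\rho\chi}{4}\Big)^2\Big],\qquad \Omega=\frac{\gamma\sigma^2}{\mu K}+\frac{40\gamma^2\delta\lambda^2\sigma^2}{\rho}.$$

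*Proof:* See Appendix B.

**Remark 1** (*Protection vectors*) The proofs use only that all agents apply the same $1$-Lipschitz map $c$. They therefore also cover the hyperbolic-tangent and error-function variants suggested in DPP.

**Remark 2** (*Sparse networks*) For EDSG-RMS, the steady-state term containing $\gamma^2\sigma_\mu^2\zeta^2$ scales as $\rho^{-1}$, compared with $\rho^{-2}$ in DPP.

## 5 Verification of the Original Bounds

To restate the bounds of DPP, put $\omega=\mathbb E\|\mathcal W_0\|_K^2\ge d_0$, $\zeta_0^2=\mathbb E\|\nabla\mathcal J(\mathbb 1_K\otimes\bar w_0)\|_K^2$, and
$$Q=\frac{\gamma}{\mu K}(4\sigma_\mu^2\zeta^2+\theta_\mu^2\sigma_s^2),\qquad S=\frac{(3-\lambda)\omega+2\eta^2\zeta_0^2}{\rho},$$
$$P_1=\frac{\gamma^2\delta\lambda^2\theta_\mu^2}{\rho}\Big(\frac{8\zeta^2}{\rho}+\sigma_s^2\Big),\qquad P_2=\frac{\gamma^2\delta\lambda^2}{\rho}\Big(\frac{3\sigma_\mu^2\zeta^2}{\rho}+\theta_\mu^2\sigma_s^2\Big).$$
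In the notation of DPP, $\lambda=\|\mathcal D\|$ and $\|\mathcal B\|=\|\mathcal D-I\|=1-\sigma_b$, where $\sigma_b=\min_{i\ge2}\lambda_i$.

### 5.1 DSG-RMS

DPP assumes $|\tau|\|\mathcal B\|<\rho/\sqrt8$, together with
$$\gamma\le\frac{\mu\rho}{14\delta\theta_\mu^2}\quad(\nu=0),\qquad \gamma\le\frac{\mu\rho}{64\delta\theta_\mu^2}\Big(\frac\nu\delta\Big)^{3/2}\quad(\nu>0).$$
These imply (5), since $\mu\le\theta_\mu$. Its bounds (14) and (16) for the left sides of our (6) and (7) are, respectively,
$$\frac{2e_0}{\eta N}+\frac{12\delta\omega}{\rho N}+12P_1+\frac{\gamma}{\mu K}\Big(8\sigma_\mu^2\zeta^2+\frac{\theta_\mu^2\sigma_s^2}{2}\Big),$$
$$\Big(1-\frac{\eta\nu}{8}\Big)^n(e_0+\omega)+\frac{8Q+48P_1}{\nu}.$$
Both follow term by term from Theorem 1, because $\Omega\le Q+4P_1$ and $4\eta\delta/\rho\le1$.

### 5.2 EDSG-RMS

DPP assumes $|\tau|\|\mathcal B\|^{1/2}\le\rho\sqrt{\sigma_b/32}$, together with
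$$\gamma\le\min\Big\{\frac{\rho\sqrt{\sigma_b}}{28\delta(\sigma_\mu+\mu)},\frac{\mu}{2\delta(2\mu^2+\sigma_\mu^2)}\Big\}\quad(\nu=0),$$
$$\gamma\le\min\Big\{\frac{\rho\sqrt{\sigma_b\nu/\delta}}{40\delta(\sigma_\mu+\mu)},\frac{\mu\nu\rho}{64\delta^2\theta_\mu^2}\Big\}\quad(\nu>0). \tag{9}$$
These imply (8), since $\theta_\mu\le\sigma_\mu+\mu$ and $\sqrt{\sigma_b}\le(1+\lambda)/2\le1$. Its bounds (19) and (21) are
$$\frac{2e_0}{\eta N}+\frac{48\delta S}{\rho N}+144P_2+2Q,\qquad \Big(1-\frac{\eta\nu}{8}\Big)^n(e_0+S)+\frac{8Q+576P_2}{\nu}. \tag{10}$$

The initial value chosen after DPP-(S38) gives $\mathcal W_1=\mathcal A\Psi_1$. For $\tau\ne0$, this agrees with (4) exactly when $\chi=0$, that is, when the agents share their initial protection vector.

In that case, Theorem 2 and $\zeta^2\le2\zeta_0^2+2\delta^2e_0$ give
$$\Omega\le Q+40P_2,\qquad V_0\le(1+\beta)e_0+\frac{8\eta\delta}{\rho}S,\qquad \beta:=\frac{16\eta^3\delta^3}{\rho^2}.$$
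As $\eta\delta\le\rho/28$, both $\beta$ and $8\eta\delta/\rho$ are at most $1$, and the first bound in (10) follows. Under (9) we have $\beta\le\eta\nu/100$, so $(1+\beta)(1-\eta\nu)\le1-\eta\nu/8$. This proves the second bound for $n\ge1$. For $n=0$ it is immediate.

### 5.3 Necessity of the Initialization Term

The bounds (10) can fail when $\chi>0$. Take $K=2$, $L=1$, exact gradients, any admissible $\gamma$ and $\tau\neq0$, and
$$J_1(w)=\tfrac12w^2,\quad J_2(w)=w^2,\quad A=\tfrac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad \mathcal W_0=0,\quad \mathcal C_{-1}=(c_1,c_2).$$
Both expressions in (10) vanish. However, $\mathcal W_1=(v,-v)$ with $v=\tau(c_2-c_1)/4$, and hence $\mathbb E[\bar w_2\mid\mathcal F_1]=\eta v/2$. If $c_1\ne c_2$ with positive probability, then $e_2>0$ and $\Delta_2>0$. A bound for general initial protection vectors must therefore depend on them, as Theorem 2 does.

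## 6 Conclusion

The convergence guarantees of DSG-RMS and EDSG-RMS follow from one descent estimate and a contraction of the disagreement. The argument establishes the constants stated in DPP, enlarges the admissible parameter range, and shows that unequal initial protection vectors add only a transient term to the bounds.

## References

*Dual Privacy Protection in Decentralized Learning* (DPP). Manuscript.

S. A. Alghunaim. Local exact-diffusion for decentralized optimization and learning. arXiv:2302.00620, 2023.

S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

S. A. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Transactions on Signal Processing*, 70, 2022.

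O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, and J. Cao. Achieving linear speedup with ProxSkip in distributed stochastic optimization. arXiv:2310.07983, 2023.

H. Han, S. Zhang, H. Chen, et al. Masked diffusion strategy for privacy-preserving distributed learning. *IEEE Transactions on Information Forensics and Security*, 2025.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Z. Li, W. Shi, and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Transactions on Signal Processing*, 67, 2019.

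K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Salim, L. Condat, K. Mishchenko, and P. Richtárik. Dualize, split, randomize: Toward fast nonsmooth optimization algorithms. arXiv:2004.02635, 2020.

K. Yuan, S. A. Alghunaim, and X. Huang. Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. arXiv:2105.08023, 2021.

## Appendix A: Proof of Theorem 1

### A.1 Estimates Common to Both Algorithms

We use the following fact (Nesterov, 2004, Theorem 2.1.5). If $f:\mathbb R^L\to\mathbb R$ is convex with $\delta$-Lipschitz gradient, then for all $u,v$,
$$\frac1{2\delta}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\frac\delta2\|u-v\|^2. \tag{A1}$$

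All iterates have finite second moments, by induction and the Lipschitz bounds. Let $g_n=\nabla\mathcal J(\mathcal W_{n-1})$, $h_n=g_n-g^*$ and $G_n=\mathbb E\|h_n\|_K^2$. The local update (2) becomes
$$\Psi_n=\mathcal W_{n-1}-\eta g_n-\xi_n,\qquad \xi_{n,k}=\gamma(M_k(n)-\mu I)(g_{n,k}+s_k(n))+\eta s_k(n).$$
For a fixed vector $v$, Assumption 3 gives
$$\mathbb E\|(M_k(n)-\mu I)v\|^2=\sum_{i,j}\mathrm{Var}\big([M_k(n)]_{ij}\big)v_j^2\le\sigma_\mu^2\|v\|^2.$$
Thus, given $\mathcal F_{n-1}$, the blocks $\xi_{n,k}$ are independent and centered, with second moments at most $\gamma^2(\sigma_\mu^2\|g_{n,k}\|^2+\theta_\mu^2\sigma_s^2)$. Since $\|g_n\|_K^2\le2\|h_n\|_K^2+2\zeta^2$,
$$K\,\mathbb E\|\bar\xi_n\|^2=\mathbb E\|\xi_n\|_K^2\le\gamma^2(2\sigma_\mu^2G_n+\sigma^2). \tag{A2}$$

Averaging (3), or averaging (4) and using induction from $\Psi_0=\mathcal W_0$, gives
$$\bar w_n=\bar\Psi_n=\bar w_{n-1}-\eta\bar g_n-\bar\xi_n. \tag{A3}$$
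Here $\bar g_n=\bar h_n$, because $\bar g^*=\nabla J(w^*)=0$. Finally, $c$ is $1$-Lipschitz, so
$$\|\Pi\mathcal C_n\|_K\le\|\mathcal C_n-\mathbb 1_K\otimes c(\bar w_n)\|_K\le\|\Pi\mathcal W_n\|_K\qquad(n\ge0). \tag{A4}$$

**Lemma 1** (*Descent of the average*) If $\gamma\le\mu/(2\delta\theta_\mu^2)$, then
$$e_n\le e_{n-1}-2\eta\Delta_{n-1}+\eta\delta d_{n-1}-\frac{\eta}{2\delta}G_n+\frac{\gamma^2\sigma^2}{K}. \tag{A5}$$

*Proof:* Apply (A1) to $J_k$ with $v=w_k(n-1)$. Subtracting the lower bound at $u=w^*$ from the upper bound at $u=\bar w_{n-1}$ gives
$$\langle g_{n,k},\bar w_{n-1}-w^*\rangle\ge J_k(\bar w_{n-1})-J_k(w^*)-\frac\delta2\|w_k(n-1)-\bar w_{n-1}\|^2+\frac{\|h_{n,k}\|^2}{2\delta}.$$
Average over $k$ and insert the result into the expansion of $\|\bar w_n-w^*\|^2$ given by (A3):
$$e_n\le e_{n-1}-2\eta\Delta_{n-1}+\eta\delta d_{n-1}-\frac\eta\delta G_n+\eta^2\mathbb E\|\bar h_n\|^2+\mathbb E\|\bar\xi_n\|^2.$$
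By $\|\bar h_n\|\le\|h_n\|_K$, (A2) and $K\ge2$, the last two terms total at most $\gamma^2\theta_\mu^2G_n+\gamma^2\sigma^2/K$. The step-size condition gives $\gamma^2\theta_\mu^2\le\eta/(2\delta)$. ∎

**Lemma 2** (*Contraction implies convergence*) Let $z_n$ be square-integrable random vectors in a Euclidean space with norm $\|\cdot\|_\circ$, such that $\|\Pi\mathcal W_n\|_K\le\|z_n\|_\circ$ and
$$z_n=t_{n-1}-R(\eta h_n+\epsilon\eta g^*+\xi_n),\qquad \|t_{n-1}\|_\circ\le(1-p)\|z_{n-1}\|_\circ. \tag{A6}$$
Here $t_{n-1}$ is $\mathcal F_{n-1}$-measurable, $0<p<1$, $\epsilon\in\{0,1\}$, and $R$ is a fixed linear map with $\|Ru\|_\circ^2\le r\|u\|_K^2$ for some $r\le5$. If
$$\gamma\le\min\Big\{\frac{\mu}{2\delta\theta_\mu^2},\frac{p}{7\delta\theta_\mu}\Big\},$$
then (6) and (7) hold with
$$V_0=e_0+\frac{2\eta\delta}{p}\mathbb E\|z_0\|_\circ^2,\qquad \Omega=\frac{\gamma\sigma^2}{\mu K}+\frac{2r\gamma^2\delta}{p}\Big(\sigma^2+\frac{2\epsilon\mu^2\zeta^2}{p}\Big).$$

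*Proof:* Let $H_n=\mathbb E\|z_n\|_\circ^2\ge d_n$. The noise term in (A6) is conditionally centered, and the other terms are $\mathcal F_{n-1}$-measurable. Using (A2) and $\|u+v\|^2\le\|u\|^2/(1-p)+\|v\|^2/p$, we obtain
$$H_n\le(1-p)H_{n-1}+\frac{2r\eta^2}{p}(G_n+\epsilon\zeta^2)+r\gamma^2(2\sigma_\mu^2G_n+\sigma^2). \tag{A7}$$
The total coefficient of $G_n$ is at most
$$\frac{2r\gamma^2\theta_\mu^2}{p}\le\frac{10p}{49\delta^2}\le\frac{p}{4\delta^2}.$$
Multiply (A7) by $2\eta\delta/p$ and add (A5), whose negative term absorbs $G_n$. With $V_n=e_n+(2\eta\delta/p)H_n$, this gives
$$\boxed{V_n\le V_{n-1}-\eta\,(2\Delta_{n-1}+\delta H_{n-1})+\eta\Omega.} \tag{A8}$$
Summing over $n=1,\dots,N$ proves (6).

If $\nu>0$, then $2\Delta_{n-1}\ge\nu e_{n-1}$ and $2\eta\nu\le2\gamma\theta_\mu\delta\le p$. Hence $2\Delta_{n-1}+\delta H_{n-1}\ge\nu V_{n-1}$, so $V_n\le(1-\eta\nu)V_{n-1}+\eta\Omega$. Iterating proves (7). ∎

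### A.2 Proof of Theorem 1

Take $z_n=\Pi\mathcal W_n$ with the norm $\|\cdot\|_K$. Applying $\Pi$ to (3) gives the recursion in (A6) with
$$t_{n-1}=\mathcal Az_{n-1}-\tau\mathcal B\Pi\mathcal C_{n-1},\qquad R=\mathcal A\Pi,\qquad \epsilon=1.$$
By (A4) and (5), $\|t_{n-1}\|_K\le(\lambda+\rho/2)\|z_{n-1}\|_K$. Lemma 2 with $p=\rho/2$ and $r=\lambda^2$ gives the theorem. ∎

## Appendix B: Proof of Theorem 2

### B.1 Transformed Weight Updates of EDSG-RMS

Let $\mathcal H$ be the range of $\Pi$. On $\mathcal H$ we have $\mathcal B\succeq\rho I$. Since $\bar\Psi_n=\bar w_n$ and $\bar g^*=0$, the vector $\Psi_n+\eta g^*-\mathcal W_n$ lies in $\mathcal H$. We may therefore define $x_n,y_n\in\mathcal H$, for $n\ge0$, by
$$x_n=\Pi\mathcal W_n,\qquad \mathcal By_n=\mathcal A(\Psi_n+\eta g^*-\mathcal W_n)+\tau\mathcal B\mathcal C_{n-1}. \tag{B1}$$
For $n\ge1$, put $u_n=\Pi(\Psi_n+\eta g^*)=x_{n-1}-\Pi(\eta h_n+\xi_n)$.

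Equation (4) now reads $\mathcal W_n=\mathcal A(\Psi_n+\eta g^*)-\mathcal By_{n-1}$. It follows that $\Psi_n+\eta g^*-\mathcal W_n=\mathcal B(u_n+y_{n-1})$. Substitution into (B1) gives
$$x_n=\mathcal Au_n-\mathcal By_{n-1},\qquad y_n=\mathcal A(u_n+y_{n-1})+\tau\Pi\mathcal C_{n-1}. \tag{B2}$$
Write $z_n=(x_n,y_n)$ and $T(u,y)=(\mathcal Au-\mathcal By,\ \mathcal A(u+y))$. Then (B2) is the recursion in (A6) with
$$t_{n-1}=Tz_{n-1}+(0,\tau\Pi\mathcal C_{n-1}),\qquad Ru=T(\Pi u,0),\qquad \epsilon=0.$$

### B.2 Proof of Theorem 2

Let $\alpha=(1+\lambda)/2=1-\rho/2$, so that $\alpha^2\ge\max\{\lambda,1/4\}$. Equip $\mathcal H\times\mathcal H$ with the norm
$$\|(x,y)\|_\circ^2=\|x\|_K^2+\alpha^{-2}\|\mathcal B^{1/2}y\|_K^2.$$
Consider one coordinate in an orthonormal eigenbasis of the symmetric matrix $\mathcal A$ on $\mathcal H$. Its eigenvalue satisfies $0\le a\le\lambda\le\alpha^2$. With $b=1-a$,
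$$
\begin{aligned}
(au-by)^2+\frac{a^2b}{\alpha^2}(u+y)^2&\le(au-by)^2+ab(u+y)^2\\
&=au^2+by^2\le\alpha^2\Big(u^2+\frac{b}{\alpha^2}y^2\Big).
\end{aligned}\tag{B3}
$$
Summing over coordinates gives $\|Tz\|_\circ\le\alpha\|z\|_\circ$. At $y=0$, the left side of (B3) equals $a^2(1+b/\alpha^2)u^2\le5\lambda^2u^2$. Hence $\|Ru\|_\circ^2\le5\lambda^2\|u\|_K^2$.

The condition on $\tau$ in (8) says that $|\tau|\|\mathcal B\|^{1/2}\le\alpha\rho/4$, and so
$$\|(0,\tau v)\|_\circ\le\frac\rho4\|v\|_K\qquad(v\in\mathcal H). \tag{B4}$$
Together with (A4), this yields
$$\|t_{n-1}\|_\circ\le\Big(\alpha+\frac\rho4\Big)\|z_{n-1}\|_\circ=\Big(1-\frac\rho4\Big)\|z_{n-1}\|_\circ.$$
Lemma 2 therefore applies with $p=\rho/4$ and $r=5\lambda^2$, and gives the stated $\Omega$.

It remains to bound the initial value. Since $\Psi_0=\mathcal W_0$, we have $y_0=\eta\mathcal B^{-1}\mathcal Ag^*+\tau\Pi\mathcal C_{-1}$, with the inverse taken on $\mathcal H$. By $\lambda\le\alpha$, (B4) and Minkowski's inequality,
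$$\mathbb E\|z_0\|_\circ^2\le d_0+\Big(\frac{\eta\zeta}{\sqrt\rho}+\frac{\rho\chi}{4}\Big)^2.$$
This gives the stated $V_0$. ∎
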